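\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Assumption}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\G}{\mathbb{G}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vv}{\vartheta}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\op}{o_{\Pr}}
\newcommand{\Op}{O_{\Pr}}

\begin{document}

\title[Censored quantile instrumental variables]{Censored Quantile Instrumental Variable Regression without Entropy Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the asymptotic normality of the censored quantile instrumental variable (CQIV) estimator of Chernozhukov, Fern\'andez-Val and Kowalski (2015), and of the validity of its weighted bootstrap. The original proof needs two things from the estimated control variable: a linear expansion, and an approximation within a function class of small entropy. We show that the entropy bound can be dropped. Deleting a small block of observations from the linear expansion gives an approximation that is independent of that block, and this reduces the problem to one with a known control function. For first stages estimated by quantile or distribution regression, the kernel smoothing constructions of the original analysis become unnecessary.
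\end{abstract}

\maketitle

\section{Introduction}

Many economic outcomes pile up at a boundary and depend on regressors that agents choose. A household's budget share for a good, for instance, is often zero, and it is decided together with total spending. Chernozhukov, Fern\'andez-Val and Kowalski (2015), henceforth CFK, designed the CQIV estimator for such data. It estimates a control variable in a first stage, and then runs a quantile regression on the observations whose conditional quantile is predicted to exceed the censoring point. Their main theorem says that this estimator is $\sqrt n$-consistent and asymptotically normal.

The difficulty is that the estimated control function $\widehat\vv$ is infinite dimensional, sits inside two indicator functions, and is evaluated at the data used to estimate it. CFK assume that $\widehat\vv$ is very close to a class of functions with small entropy, and prove that the scores indexed by this entire class are Donsker. To verify the assumption for quantile and distribution regression, they extend the coefficient processes beyond their domains, smooth them with third order kernels, and bound two derivatives of the result.

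Our proof relies instead on the other assumption that CFK make about the first stage: $\sqrt n(\widehat\vv-\vv_0)$ is approximately a normalized sum of independent terms, and this sum is bounded in probability. Divide the sample into $K$ blocks, with $K$ growing slowly. One block contributes only $\Op(K^{-1/2})$ to the sum. Deleting its contribution therefore gives a function that is within $\op(n^{-1/2})$ of $\widehat\vv$ and independent of the block. On that block we may treat the control function as known. The blocks exist only in the proof, and the estimator is unchanged.

This argument needs no bracketing of classes of control functions, no Donsker preservation or multiplier Donsker theorem, and no smoothing. Convexity gives the rate and the limit in one step. Besides the law of large numbers and finite dimensional central limit theorems, we quote one result, the textbook maximal inequality (\ref{vc}) for half-spaces of a Euclidean space. We apply it only with the control function held fixed, to handle the finite dimensional coefficients.

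\subsection{Literature review}
CQIV builds on Powell (1986) and Chernozhukov and Hong (2002). Entropy conditions on a first stage are standard in semiparametric theory; see Andrews (1994) and Chen, Linton and Van Keilegom (2003). Chernozhukov et al.\ (2020) follow the strategy of CFK to study structural functions. Wang (2026) proposes a different estimator for the same triangular system.

The closest technique to ours is Theorem 2.3 of van der Vaart and Wellner (2007). It avoids entropy conditions when $\sqrt n(\widehat\vv-\vv_0)$ converges to a tight limit, by comparing the estimator with finitely many fixed functions. The quantile and distribution regression first stages converge in this sense, but the general theorem of CFK does not assume tightness. We use the same envelope comparison, with the deleted-block functions in place of a finite net. Conditioning on the other blocks is the familiar argument behind sample splitting (Bickel, 1982; Schick, 1986; Chernozhukov et al., 2018). The idea that stability can substitute for splitting is also known: Schick (1987) and Chen, Syrgkanis and Austern (2022) impose leave-one-out conditions for this purpose. Our observation is that the linear expansion already supplies enough stability, at the level of blocks, even for a discontinuous score.

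Several parts of the proof are not new. The split of the score into a centered term and a drift, the bound (\ref{perturb}), and the calculation in Lemma \ref{expand} follow CFK. So does the passage to the bootstrap, which they take from Ma and Kosorok (2005). The convexity step is a subgradient form of the argument of Pollard (1991) and Hjort and Pollard (1993), which Bhattacharya (2020) applies with a finite dimensional first stage. We prove all these steps below. The contribution is the proof of Lemma \ref{se}.

\subsection{Plan of the paper}
Section \ref{model} sets out the estimator, the assumptions and the theorems, and Section \ref{conclusion} concludes. The appendix contains the proofs.

\section{Censored Quantile Instrumental Variable Regression}\label{model}

\subsection{The Model}
An observation is $A=(Y,D,W,Z,C)$. The outcome $Y$ is censored from below at $C$, the regressor $D$ is endogenous, $W$ collects covariates, and $Z$ collects instruments. The control variable and the second stage regressors are
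\[
V=\vv_0(D,W,Z):=F_D(D\mid W,Z),\qquad X=x(D,W,V),
\]
where $x$ is a known vector of transformations. The conditional $u$-quantile of $Y$ is modeled as $\max(X'\beta_0,C)$. We fix $u\in(0,1)$ and omit it from the notation for parameters.

\subsection{Generic Estimation}
For a candidate control function $\vv$ and a known vector of transformations $s$, write
\[
X(\vv)=x(D,W,\vv(D,W,Z)),\quad S(\vv)=s(X(\vv),C),\quad I(\vv,\gamma)=T\,1\{S(\vv)'\gamma\ge\varsigma\}.
\]
Here $T$ is a trimming indicator and $\varsigma>0$ is a fixed cut-off. Given estimators $\widehat\vv$ of $\vv_0$ and $\widehat\gamma$ of a vector $\gamma_0$, the CQIV estimator $\widehat\beta$ is any minimizer of
\begin{equation}\label{cqiv}
\beta\mapsto\sum_{i=1}^n e_i\,I_i(\widehat\vv,\widehat\gamma)\,\rho_u\big(Y_i-X_i(\widehat\vv)'\beta\big),\qquad \rho_u(y)=(u-1\{y<0\})y,
\end{equation}
with all $e_i=1$. Its bootstrap version $\widehat\beta^e$ uses random weights $e_i$ and a reweighted first stage $\widehat\vv^e$. We put $S=S(\vv_0)$, $I=I(\vv_0,\gamma_0)$ and $\varphi(y)=1\{y<0\}-u$.

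\subsection{Regularity Conditions for Estimation}
The assumptions below carry the numbers of their counterparts in CFK and are implied by them. We omit the parts that we do not use, notably the entropy bounds.

Two conventions are shared with CFK. First, all quantities are taken to be measurable. Second, smoothness in $v$ is understood to hold between the values of the control variable being compared, as their mean value expansions require. Precisely, it holds on a closed interval $\V\subseteq[0,1]$ that contains the values of $\vv_0$ and of its estimates on $\{T=1\}$. This interval may depend on $(d,w,z)$; a small neighborhood of $\vv_0(d,w,z)$ of fixed radius suffices, because the estimates are uniformly consistent. A \emph{control function} is a function of $(d,w,z)$ with values in $\V$, and $\|\cdot\|$ is the supremum norm over the part of the support where $T=1$.

\begin{condition}[Model]\label{a1}
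$A_1,\dots,A_n$ are independent copies of $A$. The law of $Y$ given $(D,W,Z,C)$ depends only on $(X,C)$, and its $u$-quantile is $\max(X'\beta_0,C)$.
\end{condition}

\begin{condition}[Trimming]\label{a2}
$T=1\{D\in\overline{\mathcal D}\}$ for a compact interval $\overline{\mathcal D}$ of positive probability.
\end{condition}

\begin{condition}[Boundedness and smoothness]\label{a3}
The following hold uniformly on $\{T=1\}$. The vector $X$ is bounded. On $(C,\infty)$, $Y$ has a conditional density $f_Y(y\mid X,C)$ that is bounded and uniformly continuous in $y$. The derivative $\partial_v x(D,W,v)$ is bounded and uniformly continuous in $v\in\V$.
\end{condition}

\begin{condition}[First stage]\label{a4}
(a) For a function $\ell$ with $\E\,\ell(A,d,w,z)=0$, the sum $L=n^{-1/2}\sum_{i=1}^n\ell(A_i,\cdot)$ satisfies
\[
\|\sqrt n(\widehat\vv-\vv_0)-L\|=\op(1),\qquad \|L\|=\Op(1).
\]
(b) For a fixed class $\Upsilon$ of control functions, of arbitrary size,
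\[
\dist(\widehat\vv,\Upsilon):=\inf_{\vv\in\Upsilon}\|\widehat\vv-\vv\|=\op(n^{-1/2}).
\]
\end{condition}

\begin{condition}[Selector]\label{a5}
(a) $\widehat\gamma\to_{\Pr}\gamma_0$, and for some $\epsilon'>0$, almost surely,
\[
T\,1\{S'\gamma_0\ge\varsigma/2\}\le\chi:=T\,1\{X'\beta_0\ge C+\epsilon'\}.
\]
(b) On $\{T=1\}$, $S$ and $\partial_v s(x(D,W,v),C)$, $v\in\V$, are uniformly bounded.
(c) On $\{T=1\}$, $S(\vv)'\gamma$ has a density that is bounded uniformly over $\vv\in\Upsilon$ and $\gamma$ in a neighborhood $\Gamma$ of $\gamma_0$.
\end{condition}

CFK also require $\log N(\epsilon,\Upsilon,\|\cdot\|)\lesssim 1/(\epsilon\log^4(1/\epsilon))$ for the covering numbers of $\Upsilon$. Here $\Upsilon$ only records where the density bound in Assumption \ref{a5}(c) holds.

Let $p_0=f_Y(X'\beta_0\mid X,C)$ and $\dot X=\partial_vx(D,W,V)$, and define
\[
f(A)=\varphi(Y-X'\beta_0)XI,\qquad g(a)=\E\big[p_0X\dot X'\beta_0\,I\,\ell(a,D,W,Z)\big].
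\]

\begin{condition}[Identification]\label{a6}
$J=\E[p_0XX'I]$ is nonsingular, and $\Lambda=\mathrm{Var}[f(A)+g(A)]$ is finite.
\end{condition}

\subsection{Main Estimation Results}
The first result contains Theorem 1 of CFK.

\begin{theorem}[Limit distribution]\label{t1}
Under Assumptions \ref{a1}--\ref{a6},
\[
\sqrt n(\widehat\beta-\beta_0)=-J^{-1}\frac1{\sqrt n}\sum_{i=1}^n\{f(A_i)+g(A_i)\}+\op(1)\to_d N(0,J^{-1}\Lambda J^{-1}).
\]
\end{theorem}

With two more assumptions, the same proof gives their Theorem 2.

\begin{condition}[Weights]\label{a7}
The weights $e_i$ are i.i.d., nonnegative and independent of the data, with mean one and variance one.
\end{condition}

\begin{condition}[Weighted first stage]\label{a8}
Under the joint law of the data and the weights, Assumption \ref{a4} holds for $\widehat\vv^e$ with the same $\Upsilon$ and with $L=n^{-1/2}\sum_{i=1}^ne_i\ell(A_i,\cdot)$.
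\end{condition}

\begin{theorem}[Weighted bootstrap]\label{t2}
Under Assumptions \ref{a1}--\ref{a8}, the bounded Lipschitz distance between the law of $\sqrt n(\widehat\beta^e-\widehat\beta)$ given the data and $N(0,J^{-1}\Lambda J^{-1})$ tends to zero in probability.
\end{theorem}

\subsection{Quantile and distribution regression first stages}
The assumptions so far allow $\widehat\vv$ to depend on the outcomes $Y_i$. When it does not, the class $\Upsilon$ can be removed altogether. The estimator $\widehat\gamma$ may still depend on all the data.

\begin{theorem}[First stages that do not use the outcome]\label{t3}
Suppose that $\widehat\vv$ is a function of $(D_i,W_i,Z_i,C_i)_{i\le n}$, and that $\widehat\vv^e$ is a function of these variables and the weights. Then Theorems \ref{t1} and \ref{t2} hold with Assumption \ref{a4}(b), its weighted version, and Assumption \ref{a5}(c) all replaced by
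\begin{equation}\label{noatom}
\Pr(T=1,\ S'\gamma_0=\varsigma)=0.
\end{equation}
\end{theorem}

Condition (\ref{noatom}) is implied by the assumptions it replaces; see (\ref{PN}). The leading examples are
\[
\widehat V=\tau+\int_\tau^{1-\tau}1\{R'\widehat\pi(v)\le D\}\,dv\qquad\text{and}\qquad\widehat V=G(R'\widehat\pi(D)).
\]
Here $R$ is a vector of transformations of $(W,Z)$, $\tau$ is a tail cut-off, $G$ is the logit or probit link, and $\widehat\pi$ is the quantile or distribution regression process of $D$ on $R$. Neither estimator uses $Y$. Their linear expansions come from Chernozhukov, Fern\'andez-Val and Galichon (2010) and Chernozhukov, Fern\'andez-Val and Melly (2013), as recorded in part (1) of Theorems 3 and 4 of CFK; we do not reprove them. By Theorem \ref{t3}, nothing else about these first stages needs to be checked. In particular part (2) of those two theorems, the smoothing construction, can be skipped.

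\section{Conclusion}\label{conclusion}
The limit theory of CQIV does not depend on the complexity of the estimated control function. The linear expansion that determines the first stage's contribution to the variance also shows that a small block of observations has little influence on it, and this is enough for stochastic equicontinuity.

\appendix

\section{Notation}\label{notation}
We treat the estimator and its bootstrap version together. Thus either $e\equiv1$, or $e$ is as in Assumption \ref{a7} and $\widehat\vv$, $\widehat\beta$, $L$ denote the weighted quantities. We write $Ph$ for the expectation of $h(A,e)$ over a fresh draw, with any estimates inside $h$ held fixed. For $B\subseteq\{1,\dots,n\}$ let
\[
\G_Bh=n^{-1/2}\sum_{i\in B}\{h(A_i,e_i)-Ph\},\qquad \G_n=\G_{\{1,\dots,n\}}.
\]
The Euclidean norm is $|\cdot|$, and $\lesssim$ hides constants that depend only on the model. The triangle inequality gives
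\begin{equation}\label{env}
|h|\le\bar h\quad\Longrightarrow\quad|\G_Bh|\le|\G_B\bar h|+2|B|n^{-1/2}P\bar h.
\end{equation}

We quote the following form of the maximal inequality for Vapnik--Chervonenkis classes (Pollard, 1990, Sections 4 and 7; for the i.i.d.\ case see also van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Let $\mathcal H$ consist of the intersections of two sets of the form $\{z\in\mathbb R^k:a'z\le c\}$ or $\{z\in\mathbb R^k:a'z<c\}$. For independent pairs $(w_i,z_i)\in\mathbb R^j\times\mathbb R^k$,
\begin{equation}\label{vc}
\E\sup_{H\in\mathcal H}\Big|\sum_i\big\{w_i1_H(z_i)-\E[w_i1_H(z_i)]\big\}\Big|\le c_{j,k}\Big(\sum_i\E|w_i|^2\Big)^{1/2},
\end{equation}
where $c_{j,k}$ depends only on the dimensions.

Put $\theta=(\beta,\gamma)$, $\beta_t=\beta_0+t/\sqrt n$ and $\varepsilon=Y-X'\beta_0$. The score is
\[
\psi(\vv,\theta)=e\,\varphi(Y-X(\vv)'\beta)\,X(\vv)\,I(\vv,\gamma).
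\]
The distance between two triples $(\vv,\beta,\gamma)$ is the largest of the three distances between their components. Since $\widehat\gamma$ is consistent, there are constants $\delta=\delta_n\to0$ with $\delta\ge n^{-1/4}$ and $\Pr(|\widehat\gamma-\gamma_0|>\delta)\to0$. We call $\vv$, $\beta$ or $\gamma$ \emph{local} if it is within $\delta$ of its true value, and a pair or triple local if its components are.

By Assumptions \ref{a3} and \ref{a5}(b), there is a constant $\kappa$ such that, on $\{T=1\}$,
\begin{equation}\label{lip}
X(\vv),\quad X(\vv)'\beta\quad\text{and}\quad S(\vv)'\gamma\quad\text{are bounded and $\kappa$-Lipschitz in }(\vv,\beta,\gamma),
\end{equation}
over all control functions $\vv$ and local $\theta$. We take $n$ so large that $4\kappa\delta<\min(\varsigma,\epsilon')$ and every local $\gamma$ lies in $\Gamma$. By Assumption \ref{a5}(a), local triples then satisfy
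\begin{equation}\label{safe}
I(\vv,\gamma)\le\chi,\qquad X(\vv)'\beta-3\kappa\delta>C\ \text{ on }\{\chi=1\}.
\end{equation}
On $\{\chi=1\}$ the conditional quantile $X'\beta_0$ lies where $Y$ has a density. Hence
\begin{equation}\label{center}
\chi\,\E[\varphi(\varepsilon)\mid D,W,Z,C]=0,\qquad\text{and in particular } Pf=0.
\end{equation}

\section{Proof of Theorems \ref{t1} and \ref{t2}}

\subsection{Proof of Theorem \ref{t1}}\label{pf1}
Let $Q(t)$ be the objective (\ref{cqiv}) at $\beta_t$. It is convex, and
\[
\Psi(t)=\G_n\psi(\widehat\vv,\beta_t,\widehat\gamma)+\sqrt n\,P\psi(\widehat\vv,\beta_t,\widehat\gamma)
\]
is a subgradient at $t$. By Lemmas \ref{se} and \ref{expand} below, uniformly over bounded sets of $t$,
\begin{equation}\label{linear}
\Psi(t)=Jt+U_n+\op(1),\qquad U_n=n^{-1/2}\sum_{i=1}^ne_i\{f(A_i)+g(A_i)\}.
\end{equation}
The summands of $U_n$ have mean zero and finite variance, so $t_n=-J^{-1}U_n=\Op(1)$. Fix $\eta>0$. Since $J$ is positive definite,
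\[
\inf_{|a|=1}a'\Psi(t_n+\eta a)=\eta\min_{|a|=1}a'Ja+\op(1)
\]
is positive with probability tending to one. On that event the subgradient inequality gives $Q(t_n+\lambda a)>Q(t_n+\eta a)$ for all $|a|=1$ and $\lambda>\eta$, so every minimizer of $Q$ is within $\eta$ of $t_n$. Therefore
\begin{equation}\label{bahadur}
\sqrt n(\widehat\beta-\beta_0)=-J^{-1}U_n+\op(1).
\end{equation}
Take $e\equiv1$ and apply the central limit theorem. \qed

\subsection{Proof of Theorem \ref{t2}}\label{pf2}
Subtracting the unweighted case of (\ref{bahadur}) from the weighted case gives
\[
\sqrt n(\widehat\beta^e-\widehat\beta)=-J^{-1}n^{-1/2}\sum_{i=1}^n(e_i-1)\{f(A_i)+g(A_i)\}+R_n,\qquad R_n=\op(1).
\]
The multipliers $e_i-1$ are i.i.d.\ with mean zero and variance one, and are independent of the centered, square integrable i.i.d.\ vectors $f(A_i)+g(A_i)$. By Lindeberg's theorem, the normalized sum converges in law to $N(0,\Lambda)$ given almost every data sequence (van der Vaart and Wellner, 1996, Lemma 2.9.5). The remainder changes the bounded Lipschitz distance by at most $\E[\min(|R_n|,2)\mid\text{data}]$, whose expectation tends to zero. \qed

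\subsection{Lemma on Stochastic Equicontinuity}

\begin{lemma}[Stochastic equicontinuity]\label{se}
$\displaystyle\sup_{\theta\ \mathrm{local}}\big|\G_n[\psi(\widehat\vv,\theta)-ef]\big|=\op(1)$.
\end{lemma}

\begin{proof}
Step 1. We bound the effect of moving the control function. The points near the two discontinuities of the score are counted by
\[
b(\vv,\theta,r)=\chi1\{|Y-X(\vv)'\beta|\le\kappa r\}+\chi1\{|S(\vv)'\gamma-\varsigma|\le\kappa r\}.
\]
For local $\vv$, $\bar\vv$, $\theta$ and $0\le r\le3\delta$, we have
\begin{align}
|\psi(\bar\vv,\theta)-\psi(\vv,\theta)|&\lesssim e\{r+b(\vv,\theta,r)\}\quad\text{if }\|\bar\vv-\vv\|\le r,\label{perturb}\\
Pb(\vv,\theta,r)&\lesssim r+\dist(\vv,\Upsilon).\label{mass}
\end{align}
For (\ref{perturb}), both scores are $\lesssim e$ and vanish when $\chi=0$. When $\chi=1$ and $b=0$, neither indicator changes, by (\ref{lip}), and $X(\vv)$ moves by at most $\kappa r$. For (\ref{mass}), the first term of $b$ has mean $\lesssim r$ by (\ref{safe}) and the bound on $f_Y$. For any $\widetilde\vv\in\Upsilon$, the second term is at most $T1\{|S(\widetilde\vv)'\gamma-\varsigma|\le\kappa r+\kappa\|\vv-\widetilde\vv\|\}$, and Assumption \ref{a5}(c) applies.

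Let $N=\{b(\vv_0,\theta_0,3\delta)>0\}$. The constant $\dist(\vv_0,\Upsilon)$ is at most $\|\widehat\vv-\vv_0\|+\dist(\widehat\vv,\Upsilon)=\op(1)$, so it is zero. Hence
\begin{equation}\label{PN}
P(N)\lesssim\delta.
\end{equation}

Step 2. We treat a known control function. For a nonrandom local $\vv$, define
\[
\omega_B(\vv)=\sup_{\theta\ \mathrm{local},\ 0\le r\le2\delta}\Big\{\big|\G_B[\psi(\vv,\theta)-ef]\big|+\big|\G_B[e\{r+b(\vv,\theta,r)\}]\big|\Big\}.
\]
Outside $N$, by (\ref{lip}) and (\ref{safe}), $b(\vv,\theta,r)=0$ and $\psi(\vv,\theta)=e\varphi(\varepsilon)X(\vv)I$. With $z=(Y,X(\vv),S(\vv))$, we can therefore write
\begin{align*}
\psi(\vv,\theta)-ef&=e1_NX(\vv)\{1_{H_1}(z)-u1_{H_2}(z)\}+h,\\
e\,b(\vv,\theta,r)&=e1_N\{1_{H_3}(z)+1_{H_4}(z)\},
\end{align*}
where $h=e1_{N^c}\varphi(\varepsilon)X(\vv)I-ef$, and only the sets $H_1,\dots,H_4\in\mathcal H$ depend on $(\theta,r)$. Note that $|h|\lesssim e(\delta+1_N)$ and $|\G_B[er]|\le2|\G_B[e\delta]|$. By (\ref{PN}), each of $e1_NX(\vv)$, $e1_N$, $h$ and $e\delta$ has second moment $\lesssim\delta$. Apply (\ref{vc}) to the terms with a set $H$, and compute variances for the other two. This gives, uniformly over local $\vv$,
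\begin{equation}\label{known}
\E\,\omega_B(\vv)\lesssim\sqrt{\delta|B|/n}.
\end{equation}

Step 3. We delete one block at a time. Partition $\{1,\dots,n\}$ into $K=\lceil\delta^{-1/2}\rceil$ blocks whose sizes differ by at most one. Then $K\to\infty$, $n/K\to\infty$ and $K\delta\to0$. Fix $M$, and take $n$ so large that $M/\sqrt n\le\delta$. For a block $B$, let
\[
L_B=n^{-1/2}\sum_{i\in B}e_i\ell(A_i,\cdot),
\]
and let $\vv_B$ be the pointwise projection of $\vv_0+(L-L_B)/\sqrt n$ onto the interval
\[
\V\cap[\vv_0-M/\sqrt n,\ \vv_0+M/\sqrt n].
\]
The control function $\vv_B$ is local and independent of $(A_i,e_i)_{i\in B}$. Applying (\ref{known}) conditionally on the other blocks,
\begin{equation}\label{first}
\E\sum_B\omega_B(\vv_B)\lesssim\sum_B\sqrt{\delta|B|/n}\le\sqrt{K\delta}\to0.
\end{equation}

On the event $\mathcal E=\{\sqrt n\|\widehat\vv-\vv_0\|\le M\}$, the values of $\widehat\vv$ lie in the same intervals. Projection onto an interval does not increase the distance to its points, so on $\mathcal E$
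\[
r_B:=\|\widehat\vv-\vv_B\|\le n^{-1/2}\{\zeta_n+\min(\|L_B\|,2M)\},\qquad\zeta_n:=\|\sqrt n(\widehat\vv-\vv_0)-L\|.
\]
Also $r_B\le2\delta$. On each block we replace $\widehat\vv$ by $\vv_B$, and bound the error by (\ref{env}), (\ref{perturb}) and (\ref{mass}) with $r=r_B$. The dependence of $r_B$ on the block is harmless, because $\omega_B$ includes a supremum over $r$. Using $\dist(\vv_B,\Upsilon)\le r_B+\dist(\widehat\vv,\Upsilon)$, we obtain on $\mathcal E$
\begin{align*}
&\sup_{\theta\ \mathrm{local}}\big|\G_n[\psi(\widehat\vv,\theta)-ef]\big|
\lesssim\sum_B\Big[\omega_B(\vv_B)+\frac{|B|}{\sqrt n}\{r_B+\dist(\widehat\vv,\Upsilon)\}\Big]\\
&\qquad\le\sum_B\omega_B(\vv_B)+\zeta_n+\sqrt n\dist(\widehat\vv,\Upsilon)+\sum_B\frac{|B|}n\min(\|L_B\|,2M).
\end{align*}
The first three terms are $\op(1)$, by (\ref{first}) and Assumption \ref{a4} or \ref{a8}. For the last, if $|B|=m$ then $\|L_B\|$ has the law of $\sqrt{m/n}$ times the value of $\|L\|$ at sample size $m$. That value is $\Op(1)$, $m/n\to0$, and there are at most two block sizes. Bounded convergence gives $\max_B\E\min(\|L_B\|,2M)\to0$, so the last term tends to zero in mean. Finally, $\limsup_n\Pr(\mathcal E^c)\to0$ as $M\to\infty$.
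\end{proof}

\subsection{Lemma on Local Expansion}

\begin{lemma}[Local expansion]\label{expand}
We have $Pg=0$ and, uniformly over bounded sets of $t$,
\[
\sqrt n\,P\psi(\widehat\vv,\beta_t,\widehat\gamma)=Jt+n^{-1/2}\sum_{i=1}^ne_ig(A_i)+\op(1).
\]
\end{lemma}

\begin{proof}
With probability tending to one, all the triples $(\widehat\vv,\beta_t,\widehat\gamma)$ are local. The remainders below are uniform in $t$ and over $\{\chi=1\}$. By the mean value theorem and the uniform continuity of $\partial_vx$,
\[
\Delta:=\sqrt n\{X(\widehat\vv)'\beta_t-X'\beta_0\}=X't+\dot X'\beta_0\,L+\op(1)=\Op(1).
\]
By (\ref{safe}), (\ref{center}) and the uniform continuity of $f_Y$,
\[
\sqrt n\,P[\varphi(Y-X(\widehat\vv)'\beta_t)\mid D,W,Z,C]=\int_0^\Delta f_Y\Big(X'\beta_0+\frac y{\sqrt n}\Bigm|X,C\Big)dy=p_0\Delta+\op(1).
\]
Multiply by $X(\widehat\vv)I(\widehat\vv,\widehat\gamma)$ and integrate. This factor is bounded, vanishes when $\chi=0$, and differs from $XI$ in $L^1(P)$ by $\lesssim\delta+P(N)\to0$. Since $e$ has mean one and is independent of $A$,
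\[
\sqrt n\,P\psi(\widehat\vv,\beta_t,\widehat\gamma)=Jt+P[p_0X\dot X'\beta_0\,I\,L]+\op(1).
\]
The middle term equals $n^{-1/2}\sum_ie_ig(A_i)$ by linearity. Its norm is $\lesssim\|L\|=\Op(1)$, so $n^{-1}\sum_ie_ig(A_i)\to_{\Pr}0$. As $f$ is bounded, Assumption \ref{a6} makes $g$ square integrable, and the law of large numbers gives $Pg=0$.
\end{proof}

\section{Proof of Theorem \ref{t3}}
By Sections \ref{pf1} and \ref{pf2}, it suffices to prove (\ref{linear}).

Step 1. We first use the true selector. Replace $I(\vv,\gamma)$ by $I$ in $\psi$, and call the resulting sum $\Psi^\circ(t)$ instead of $\Psi(t)$. The selector no longer moves, so the proofs of Lemmas \ref{se} and \ref{expand} go through with the second term of $b$ deleted and with the weight $e1_NX(\vv)I$ in Step 2. That term was the only reason for using $\Upsilon$, and (\ref{mass}) now reads $Pb\lesssim r$. Hence $\Psi^\circ$ satisfies (\ref{linear}).

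Step 2. We compare $\Psi$ with $\Psi^\circ$. Let $\nu=\chi1\{|S'\gamma_0-\varsigma|\le\kappa\delta\}$, so that $P\nu\to0$ by (\ref{noatom}). Fix $M$, take $n$ large, and suppose that $\widehat\gamma$ is local and $\sqrt n\|\widehat\vv-\vv_0\|\le M$. Then $|I_i(\widehat\vv,\widehat\gamma)-I_i|\le\nu_i$. With $w_i=e_i\nu_i\varphi(\varepsilon_i)X_i(\widehat\vv)$, (\ref{lip}) gives
\[
\sup_{|t|\le M}|\Psi(t)-\Psi^\circ(t)|\lesssim\frac1{\sqrt n}\sum_ie_i\nu_i1\Big\{|\varepsilon_i|\le\frac{\kappa M}{\sqrt n}\Big\}+\frac1{\sqrt n}\Big|\sum_iw_i\{I_i(\widehat\vv,\widehat\gamma)-I_i\}\Big|.
\]
The first term has mean $\lesssim MP\nu\to0$, because $f_Y$ is bounded. For the second, condition on $(D_i,W_i,Z_i,C_i,e_i)_{i\le n}$. This fixes $\widehat\vv$ and the points $z_i=(S_i(\widehat\vv),S_i)$. The $w_i$ are then independent, and centered by (\ref{center}). Where $w_i\ne0$, both selectors are indicators of half-spaces evaluated at $z_i$. By (\ref{vc}), the second term has conditional mean $\lesssim(n^{-1}\sum_ie_i^2\nu_i)^{1/2}$, and so it has mean $\lesssim(P\nu)^{1/2}\to0$. Letting $M\to\infty$ shows that $\Psi-\Psi^\circ=\op(1)$ uniformly on bounded sets. \qed

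\end{document}
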